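# Near-Optimal Shallow-Light Trees in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shallow-light tree connects a root to a set of terminals with small total weight and small root stretch. The standard constructions trade one objective for the other through a parameter, which recent work learns from data. We ask how close an algorithm can come to the true Pareto front of a given instance.

For $n$ points in a Euclidean space of any fixed dimension, any $\rho>0$ and any fixed $\varepsilon>0$, we compute a Steiner tree of stretch at most $1+\rho$ whose weight is within $1+\varepsilon$ of the minimum for that stretch. The running time is quasi-polynomial in $n$ and $1/\rho$, and polynomial for fixed $\rho$. For spanning trees and $\rho\le1$, we obtain the same weight guarantee in quasi-polynomial time with stretch $1+(1+\varepsilon)\rho$. The best published algorithms are much faster, but lose a factor $\log(1/\rho)$ or more in both $\rho$ and the weight.

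For every $\ell_p$ norm in fixed dimension, we approximate the Pareto front of Steiner trees within $1+\varepsilon$ in both objectives in polynomial time. In general graphs, we show that the classical ratio $1+2/\rho$ for spanning trees is optimal unless $\mathsf P=\mathsf{NP}$.

## 1. Introduction

Shallow-light trees are a basic example of multi-objective optimization. In VLSI routing, their weight is the wirelength, and their root-to-terminal distances model signal delays. The two objectives conflict, so practical algorithms expose a parameter. In any graph, Khuller et al. (1995) obtain root stretch $1+\rho$ at $1+2/\rho$ times the minimum spanning tree weight. The SALT algorithm (Chen & Young, 2020) has a logarithmic trade-off using Steiner points.

Chen et al. (2025) show how to learn $k$ values of the SALT parameter from sampled instances. Their portfolio attains about a $1-1/e$ fraction of the expected Pareto volume of the best $k$ values. This benchmark is internal to the heuristic. A designer would like to compete with the best trees that the instance admits.

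The two benchmarks can be far apart. Le et al. (2025) give planar point sets on which the classical constructions lose a factor polynomial in $1/\rho$. They also give the first better approximation, in Euclidean spaces of fixed dimension. It has stretch $1+O(\rho\log\frac1\rho)$ and weight $O(\log\frac1\rho)$ times the optimum for stretch $1+\rho$. In this work, we remove both logarithmic losses.

### 1.1. Main results

**An approximation scheme in every fixed dimension.** Our main result, Theorem 4.7, gives a Euclidean Steiner tree that meets the stretch bound exactly and has weight within $1+\varepsilon$ of the optimum. It runs in quasi-polynomial time even when $\rho$ is inverse-polynomial in $n$. Theorem 4.1 gives a version for spanning trees. Neither proof uses planarity.

**The Pareto front in $\ell_p$ spaces.** Theorem 5.1 approximates both objectives within $1+\varepsilon$ in polynomial time, in particular for rectilinear Steiner trees in three dimensions. On each instance, this gives $k$ trees whose Pareto volume is within a small additive error of that of the best $k$ trees.

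**Thresholds for general graphs.** Without geometry, no approximation scheme exists unless $\mathsf P=\mathsf{NP}$. For spanning trees with exact stretch, the ratio $1+2/\rho$ cannot be improved. If the stretch of a Steiner tree may grow by a fixed factor $1+\delta$, the best ratio valid for all $\rho\geq 0$ is $(1+o(1))\ln\frac1\delta$ as $\delta\to0$.

*Table 1.* Guarantees against the lightest tree of stretch $1+\rho$, for fixed $d$, $\varepsilon$ and $\delta$.

| Setting | Stretch | Weight ratio | Time | Source |
|---|---|---|---|---|
| Euclidean, Steiner | $1+O(\rho\log\frac1\rho)$ | $O(\log\frac1\rho)$ | near-linear | Le et al. (2025) |
| Euclidean, Steiner | $1+\rho$ | $1+\varepsilon$ | quasi-poly.; poly. for fixed $\rho$ | Theorem 4.7 |
| Euclidean plane, spanning | $1+O(\rho\log\frac1\rho)$ | $O(\log^2\frac1\rho)$ | near-linear | Le et al. (2025) |
| Euclidean, spanning, $\rho\le1$ | $1+(1+\varepsilon)\rho$ | $1+\varepsilon$ | quasi-poly. | Theorem 4.1 |
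| $\ell_p$, Steiner | $(1+\varepsilon)(1+\rho)$ | $1+\varepsilon$ | poly. | Theorem 5.1 |
| Graphs, spanning | $1+\rho$ | below $1+2/\rho$ | NP-hard | Theorem 6.1 |
| Graphs, Steiner | $(1+\delta)(1+\rho)$ | $\ln\frac1\delta+O(1)$ | poly. | Theorem 6.2 |

The exponents in our running times are large, and we do not propose these algorithms for practical use.

### 1.2. Organization

Section 2 defines the problem, and Section 3 gives a dynamic program. Sections 4 and 5 apply it to Euclidean and $\ell_p$ spaces. Section 6 treats general graphs, and Section 7 concludes. Appendix A discusses related work, Appendix B states the cited results, and Appendix C contains the proofs.

## 2. Notations and Problem Formulation

**Problem formulation.** An instance consists of a root $r$ and a set $S$ of $n$ other terminals, in a weighted graph or in $(\mathbb R^d,\|\cdot\|_p)$ with $d\ge2$. A tree $T$ connecting them has weight $w(T)$. It is *$\alpha$-shallow*, or has *stretch* at most $\alpha$, if $d_T(r,s)\le\alpha\cdot\operatorname{dist}(r,s)$ for all $s\in S$.

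A *Steiner* tree may have additional vertices, and a *spanning* tree may not. In either variant, $\mathrm{OPT}_\rho$ is the minimum weight of a $(1+\rho)$-shallow tree. It suffices to construct a connected network, since we can return its shortest-path tree.

**Notations.** In $\mathbb R^d$ we put $r$ at the origin and use the real-RAM model with rounding. An optimal tree may be assumed to have at most $2n$ edges, all straight. We write $|p|$ for the Euclidean norm. The *reduced length* from $p$ to $q$ is
$$\bar w(p,q)=\|p-q\|+\|p\|-\|q\|\in[0,\,2\|p-q\|].$$
It satisfies the triangle inequality. Along the path from $r$ to $v$, reduced lengths sum to the *excess* $d_T(r,v)-\|v\|$.

## 3. General Framework for Approximation Schemes

We record an upper bound on the excess at each vertex. This turns the problem into a Steiner problem in an acyclic digraph.

Let $\Gamma$ be an acyclic digraph with $N$ nodes, nonnegative arc costs and a root node $r_0$. Each terminal has a set of *accepting* nodes, and an *address* in a real space of fixed dimension. A *box set* consists of the terminals whose addresses lie in some axis-parallel box.

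**Definition 3.1** (Task). A *task* $(X,A,Y)$ consists of a box set $X$, a set $A$ of source nodes and a set $Y$ of sink nodes. Its *size* is $\max\{|A|,|Y|\}$. An arc set *solves* it if

1. every tail of an arc in the set is a source or a head of an arc in the set;
2. every sink is such a head;
3. every terminal of $X$ has an accepting node that is such a head.

Since $\Gamma$ is acyclic, a solution of $(S,\{r_0\},\emptyset)$ connects $r_0$ to an accepting node of every terminal.

**Definition 3.2** (Split). Tasks $(X_j,A_j,Y_j)$ *split* $(X,A,Y)$ if $X\subseteq\bigcup_jX_j$, $Y\subseteq\bigcup_jY_j$, and $A_j\subseteq A\cup\bigcup_iY_i$ for all $j$.

The union of solutions to the parts of a split solves the original task.

Fix $m$, and allow only tasks of size at most $m$ and splits into at most $m$ parts. Let $\mathrm{val}_0$ be the optimal cost of a task if $|X|\le1$, and $\infty$ otherwise. Let $\mathrm{val}_{i+1}$ be the smaller of $\mathrm{val}_i$ and the least sum of $\mathrm{val}_i$ over the parts of a split.

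**Lemma 3.3.** *A solution of cost at most $\mathrm{val}_L$, when this is finite, can be found in time $L\cdot(nN)^{O(m^2)}$.*

Only the terminals of a task are confined to a box. Its solution may use nodes anywhere, so different tasks may use copies of the same subtree.

## 4. Applications to Euclidean Spaces

### 4.1. A scheme with arbitrarily small slack

**Theorem 4.1.** *Fix $d$ and $\varepsilon>0$. Given $n$ terminals in Euclidean $\mathbb R^d$ and $\rho,\gamma\in(0,1]$, one can compute a $(1+(1+\gamma)\rho)$-shallow tree of weight at most $(1+\varepsilon)\mathrm{OPT}_\rho$ in deterministic time $\exp(\mathrm{poly}(1/\gamma,\log(n/\rho)))$. This holds for both Steiner and spanning trees.*

In this subsection and its proofs, hidden constants depend on $d$ and $\varepsilon$. We first reduce to terminals at comparable distances from the root. Let $J=\lceil3/\varepsilon\rceil$ and $B=4^J$, and let $T^*$ be an optimal tree.

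**Lemma 4.2.** *There is an offset $a\in\{0,\dots,J-1\}$ with the following property. For $g\in\mathbb Z$, let $R_g=4^{a+gJ}$ and $S_g=\{s\in S:R_g\le|s|<BR_g\}$. The nonempty groups $S_g$ have $(1+\rho)$-shallow trees $T_g$ of total weight at most $(1+\varepsilon)w(T^*)$. Each non-root vertex $p$ of $T_g$ is a vertex of $T^*$, lies on a path to a terminal of $S_g$, and satisfies $R_g/2\le|p|\le2BR_g$.*

Consider one group and scale so that $R_g=1$. Put $\sigma=2B\rho$.

The nodes of $\Gamma$ are $r_0=(0,0)$ and pairs $(p,e)$. The *position* $p$ ranges over a finite subset of the shell $\frac12\le|p|\le2B$. The *label* $e\in[0,\sigma]$ is a multiple of a small unit. There is an arc from $(p,e)$ to $(q,e')$, of cost $|p-q|$, whenever
$$e'>e+\bar w(p,q).$$
This digraph is acyclic and transitive.

The address of $p$ is $(z_p,\theta_p)=(|p|,p/|p|)\in\mathbb R^{1+d}$. Define
$$u(h)=\min\{h,\sqrt{\sigma h}\},\qquad\text{so that}\quad\sqrt c\,u(h)\le u(ch)\le c\,u(h)\ \text{ for }c\ge1.$$
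An *$h$-box* has side $h$ in the radial coordinate and side $u(h)$ in each angular coordinate. The next lemma explains this shape.

**Lemma 4.3.** *Suppose $\Gamma$ has a path of cost $H$ from a non-root node $(p,e)$ to $(q,e')$.*

*(a) We have $H\le4B$, $|z_p-z_q|\le H$ and $|\theta_p-\theta_q|\le3u(H)$.*

*(b) Let $\lambda\le1/4$. If $p'$ lies in the shell, $|z_{p'}-z_p|\le\lambda H$ and $\|\theta_{p'}-\theta_p\|_\infty\le\lambda u(H)$, then*
$$|p'-p|=O(\lambda H),\qquad\bar w(p',q)\le\bar w(p,q)+O(\lambda\sigma).$$

By (b), a few *hubs* can supply all the paths that enter a box, with a small delay. The difficulty is that a path may enter polynomially many boxes, and the delays could accumulate.

We prevent this by *protecting* the paths that lead to hubs, so that their labels never change again. A protected path is rerouted only from an earlier vertex of the same path, which causes no delay. A terminal then suffers one delay per level of the recursion.

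**Definition 4.4** (Witness). A *witness* for $(X,A,Y)$ is a rooted forest $F$ with its vertices mapped to nodes and its edges mapped to arcs, not necessarily injectively, such that:

1. Its roots map into $A$, and each $s\in X$ has a designated non-root vertex at position $s$.
2. Some non-root vertices are *protected*. Each sink is the image of a protected vertex, and all non-root ancestors of a protected vertex are protected.
3. The protected vertices are partitioned into *chains*. Any two vertices of a chain map to nodes that are equal or joined by an arc.

**Lemma 4.5** (Splitting). *Let $\Lambda\ge2$ and $\lambda\le1/4$, and let the label unit be at most $\lambda\sigma$. There are numbers*
$$\Delta=O(\lambda\sigma),\qquad K=O\big((\Lambda/\lambda)^{d+1}\log(2+\Lambda/h)\big)$$
*with the following property. Suppose the terminals of a task lie in an $h$-box, and the task has a witness $F$ with $\kappa$ chains and labels at most $\sigma-\Delta$. Then it splits into $O(1)$ tasks with witnesses such that:*

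1. *The terminals of each part lie in an $(h/2)$-box.*
2. *Each part exceeds the original size by at most $K(\kappa+K+1)$, and its witness has at most $\kappa+K$ chains.*
3. *Each new vertex copies a vertex of $F$, with its label raised by at most $\Delta$. Designated vertices copy designated vertices.*
4. *The new witnesses have total weight at most $(1+O(\lambda+\Lambda^{-1/2}))\,w(F)$.*

The number of chains grows additively. Task sizes therefore stay polylogarithmic over logarithmically many levels, which gives Theorem 4.1.

### 4.2. Removing the slack

A path with large excess must bend somewhere. With Steiner points, a short chord across the bend recovers part of the excess.

**Lemma 4.6.** *Let $\rho>0$, $\varrho=\min\{\rho,1\}$ and $\varepsilon\in(0,1)$. There is $\gamma=\Omega(\varepsilon^3/\log^3(2/\varrho))$ such that any $(1+\rho)(1+\gamma\varrho)$-shallow Euclidean tree $T$ can be turned, in polynomial time, into a $(1+\rho)$-shallow Steiner tree of weight at most $(1+\varepsilon)w(T)$.*

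**Theorem 4.7.** *Fix $d$ and $\varepsilon>0$. Given $n$ terminals in Euclidean $\mathbb R^d$ and $\rho>0$, one can deterministically compute a $(1+\rho)$-shallow Steiner tree of weight at most $(1+\varepsilon)\mathrm{OPT}_\rho$. The running time is $\exp(\mathrm{polylog}(n/\rho))$ for $\rho\le1$. For each fixed $\rho_0>0$, it is polynomial in $n$ for all $\rho\ge\rho_0$.*

## 5. Applications to $\ell_p$ Spaces

Lemma 4.3 uses the curvature of the Euclidean norm. If a constant relative error in the stretch is acceptable, we can handle every $\ell_p$ norm, with a separate deadline for each terminal.

**Theorem 5.1.** *Fix $d$, $p\in[1,\infty]$ and $\varepsilon>0$. Let each terminal in $(\mathbb R^d,\|\cdot\|_p)$ have a deadline $D(s)\ge\|s\|_p$. In deterministic polynomial time, one can compute a Steiner tree $T$ with $d_T(r,s)\le(1+\varepsilon)D(s)$ for all $s$, and with weight at most $1+\varepsilon$ times that of the lightest tree meeting every deadline.*

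The patching of Arora (1998) adds little total length, but can make individual paths much longer. We let the dynamic program ignore the excess of an edge by paying $O(1/\varepsilon)$ times its length. These payments later fund direct connections to the root.

For a reference point $(\alpha_0,w_0)$, the *Pareto volume* of a set of trees is the area of the points of $[0,\alpha_0]\times[0,w_0]$ that lie coordinatewise above the (stretch, weight) pair of one of the trees.

**Corollary 5.2.** *Fix $d$, $p$ and $\varepsilon>0$. For any instance and any $k$, one can compute in polynomial time at most $k$ Steiner trees whose Pareto volume is within $\varepsilon\alpha_0w_0$ of the maximum over all sets of $k$ Steiner trees.*

## 6. Thresholds for General Graphs

The construction of Khuller et al. (1995) is a $(1+2/\rho)$-approximation for spanning trees, since every spanning tree weighs at least as much as the minimum one. No polynomial-time algorithm, tuned or otherwise, has a better worst-case ratio unless $\mathsf P=\mathsf{NP}$.

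**Theorem 6.1.** *For every fixed rational $\rho>0$, it is NP-hard to approximate the lightest $(1+\rho)$-shallow spanning tree of a graph within any constant smaller than $1+2/\rho$.*

**Theorem 6.2.** *Fix $\delta\in(0,1)$. For any graph and any $\rho\ge0$, a $(1+\delta)(1+\rho)$-shallow Steiner tree of weight at most $(\ln\frac1\delta+O(1))\mathrm{OPT}_\rho$ can be computed in polynomial time. For small $\delta$, achieving the ratio $\ln\frac1\delta-O(\ln\ln\frac1\delta)$ is NP-hard, already for $\rho=0$.*

## 7. Conclusion

In fixed dimension, the Pareto front of shallow-light Steiner trees can be approximated to any accuracy on every instance. In the Euclidean case, the stretch bound need not be relaxed.

Two questions remain open here. Can Theorem 4.7 be made polynomial in $n$ and $1/\rho$ in every fixed dimension? Does Theorem 4.1 hold for the rectilinear norm in dimension three and higher, where Lemma 4.3 fails?

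## A. Related Work

**Existential trade-offs.** Shallow-light trees go back to Awerbuch et al. (1990), Cong et al. (1992) and Khuller et al. (1995). Later bounds are due to Elkin & Solomon (2015), Solomon (2015), Chen & Young (2020), Frost et al. (2026) and Le et al. (2026). These results compare the weight with the unconstrained minimum, rather than with $\mathrm{OPT}_\rho$.

**Instance-wise approximation.** The closest work is Le et al. (2025), summarized in Table 1. For spanning trees in dimension $d\ge3$, their weight ratio has one more logarithmic factor. NP-hardness of the spanning problem was shown by Khuller et al. (1995) for graphs and by Cheong & Lee (2013) for the Euclidean plane. Lu & Ruan (2000) give an approximation scheme for stretch exactly $1$ in the rectilinear plane. Hershkowitz & Huang (2025) and Chekuri & Jain (2026) study planar graphs in which edge costs and lengths are unrelated.

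**Techniques.** Dynamic programming over a shifted dissection is due to Arora (1998), and Lemma C.2 adapts his patching and its charging argument. Lemma 4.2 uses the shifting technique of Hochbaum & Maass (1985). The angular scale $\sqrt{\sigma h}$ appears in Solomon (2015) and Le et al. (2025).

Lemma C.1 follows the breakpoint idea of the classical shallow-light constructions. Theorem 6.1 places set cover instances inside the extremal graph of Khuller et al. (1995). The algorithm in Theorem 6.2 uses the relative greedy idea of Zelikovsky (1996). The main new ingredient is Lemma 4.5.

## B. Preliminaries

We use the following known results, together with the standard 2-approximation for Steiner trees in graphs.

**Theorem B.1** (Dreyfus & Wagner, 1971, in its standard directed form). *A minimum-cost arborescence that reaches $m$ given nodes of an $N$-node digraph from a given root can be found in time $3^m\mathrm{poly}(N)$.*

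**Theorem B.2** (Bellare et al., 1993). *For every constant $C>1$, given a set cover instance and an integer $k$, it is NP-hard to distinguish between the existence of a cover with at most $k$ sets and the absence of a cover with fewer than $Ck$ sets.*

**Theorem B.3** (Trevisan, 2001). *For large constant $k$, set cover with sets of size at most $k$ is NP-hard to approximate within $\ln k-O(\ln\ln k)$.*

## C. Omitted Proofs

### C.1. Proof of Lemma 3.3

Consider a task with $|X|\le1$. Give each source a twin that has the same outgoing arcs, and connect a new root to these twins at zero cost. If $X=\{s\}$, connect the accepting nodes of $s$ to a new target at zero cost. An optimal solution corresponds to a cheapest arborescence reaching this target and the sinks, so Theorem B.1 computes $\mathrm{val}_0$.

There are $(nN)^{O(m)}$ tasks and $(nN)^{O(m^2)}$ splits. We evaluate the recurrence and take the union of the corresponding solutions. □

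### C.2. Proofs in Section 4.1

*Proof of Lemma 4.2.* Let $W_g$ be the length of $T^*$ at radii between $R_g/2$ and $2R_g$. Over all offsets and all $g$, these annuli have disjoint interiors. Some offset therefore satisfies $\sum_gW_g\le w(T^*)/J$.

By averaging, there is a radius $R'\in(R_g/2,R_g)$ whose sphere contains no vertex and meets the edges of $T^*$ at most $2W_g/R_g$ times. For each $s\in S_g$, keep the part of its root path after its last point on this sphere. Replace the initial partial edge by a straight edge from $r$ to the head of that edge. These paths form $T_g$, and no root distance increases.

The kept parts lie at radii between $R_g/2$ and $2BR_g$, because $\rho\le1$. The replacements add at most $R'\cdot2W_g/R_g\le2W_g$. The radial ranges of consecutive groups overlap only in the annuli above. Hence
$$\sum_gw(T_g)\le w(T^*)+3\sum_gW_g\le(1+\varepsilon)w(T^*).\qquad\square$$

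*Proof of Lemma 4.3.* Put $x=z_q-z_p$ and $y=\sqrt{z_pz_q}\,|\theta_p-\theta_q|$. Then $|p-q|^2=x^2+y^2$, and
$$\bar w(p,q)=f(x,y):=\sqrt{x^2+y^2}-x.$$

(a) The reduced lengths along the path sum to $H-x\le\sigma$. Thus $H\le2B+\sigma\le4B$ and $\bar w(p,q)\le\sigma$. Also $|x|,y\le|p-q|\le H$, and
$$y^2=\bar w(p,q)\,(|p-q|+x)\le2\sigma H.$$
Since $z_p,z_q\ge\frac12$, we get $|\theta_p-\theta_q|\le2y\le3u(H)$.

(b) Any two positions in the shell satisfy
$$|p'-p|\le|z_{p'}-z_p|+2B|\theta_{p'}-\theta_p|.\tag{1}$$
This gives $|p'-p|=O(\lambda H)$. If $H\le2\sigma$, the second claim follows because $\bar w(\cdot,q)$ is 2-Lipschitz.

Suppose $H>2\sigma$, so that $x\ge H/2$. Define $x',y'$ using $p'$ in place of $p$. Then $|x'-x|\le\lambda H$. Using (a), and in particular $H\le4B$, we get $|y'-y|=O(\lambda\sqrt{\sigma H})$.

On the segment from $(x,y)$ to $(x',y')$, the first coordinate is at least $H/4$ and the second is $O(\sqrt{\sigma H})$. Along this segment,
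$$|\partial_xf|\le\frac{y^2}{2x^2}=O(\sigma/H),\qquad|\partial_yf|\le\frac yx=O\big(\sqrt{\sigma/H}\big).$$
Hence $f$ changes by $O(\lambda\sigma)$. □

*Proof of Lemma 4.5.* Let the task be $(X,A,Y)$, and let $Q$ be an $h$-box containing $X$. Put $\ell=h/\Lambda$. Call an edge *long* if its cost exceeds $\ell$.

*Step 1: Pieces.* Scan the non-root vertices from the leaves upward. Declare $v$ a *top* if its parent is a root. Also declare it a top if some downward path starting with the edge into $v$ has cost more than $\ell$ and contains no top below $v$. The *piece* of a top $v$ consists of the vertices whose nearest top ancestor is $v$, including $v$.

Every vertex of a piece is within cost $\ell$ of its top. Otherwise, the child of the top on the way to that vertex would itself be a top. The paths that certify different tops are edge-disjoint, so at most $w(F)/\ell$ tops have a non-root parent.

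*Step 2: Hubs.* Let $H_j=2^j\ell$, for $j=0$ and for every $j\ge1$ with $H_j\le4B$. Enlarge $Q$ on each side by $h+6H_j$ radially, and by $u(h)+18u(H_j)$ in each angular coordinate. Cover the result by disjoint *$j$-tiles*, with radial side $\lambda H_j$ and angular sides $\lambda u(H_j)$.

Each $j$ needs $O((\Lambda/\lambda)^{d+1})$ tiles. Let $K$ be their total number. For $H\ge\ell$, the *tile of a vertex at scale $H$* is the $j$-tile containing its address, where $H_j\le H<2H_j$.

In each tile that contains a non-root vertex, choose one of least label as its *general hub*. Protect these hubs and their non-root ancestors. A root path is a chain by transitivity, so the newly protected vertices form at most $K$ further chains.

Next, for each chain and each tile that it meets, choose the earliest vertex of the chain in the tile as a *chain hub*. Let $Z$ be the set of nodes of all hubs. All hubs are protected, and $|Z|\le K(\kappa+K+1)$.

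*Step 3: Regions.* Take a grid of $(h/2)$-boxes with a uniformly random shift. Each of the $O(1)$ grid boxes meeting $Q$ is an *inner region*. The rest of the address space is one *outer region*.

For each region $C$, define a task. Its terminals are those of $X$ in $C$, its sources are $A\cup Z$, and its sinks are the nodes of $Y\cup Z$ in $C$. These tasks split $(X,A,Y)$, satisfy claim 1, and have the sizes stated in claim 2.

Call a non-root vertex *unstable* if the box around its address, with half-sides $2\ell$ and $6u(\ell)$, meets two grid boxes. This has probability $O(\Lambda^{-1/2})$. By Lemma 4.3(a), that box contains all non-root ancestors and descendants within cost $2\ell$.

*Step 4: The new forests.* The forest $F_C$ contains a copy of each piece that has a vertex in $C$. Roots of $F$ and hubs may be used as roots of $F_C$. We connect each copied top $v$, whose parent in $F$ is $p$, by the first applicable rule.

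(i) If $p$ is a root, or the piece of $p$ is also copied into $F_C$, copy the edge $pv$.

(ii) If $v$ is protected, then so is $p$. Let $H=\max\{\ell,w(pv)\}$. Connect $v$ from the hub of the chain of $p$ in the tile of $p$ at scale $H$.

(iii) Otherwise, walk upward from $v$ until the cost exceeds $\ell$ or a root is reached. Let $b\to y$ be the last edge traversed. The cost from $y$ to $v$ is at most $\ell$. Define the *target* to be $y$ if this edge is long, and $v$ otherwise. Let $H$ be the cost from $b$ to the target.

- If $b$ is a root, connect the target from $b$. If not, then $H>\ell$, and we connect the target from the general hub of the tile of $b$ at scale $H$.
- If the target is $y\ne v$, use an *extra copy* of $y$ for this connection, and join that copy to $v$. The extra copy and its incoming edge are created at most once in $F_C$.

The tiles used in (ii) and (iii) exist. Indeed, $p\notin C$, while some vertex $c$ in the piece of $v$ lies in $C$. So one of $p,c$ lies in an inner region. The vertex whose tile we need is an ancestor of both, possibly $p$ itself, within cost $H+2\ell<6H_j$. By Lemma 4.3(a), it lies in the enlarged box.

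*Step 5: Labels.* In copied pieces, copies of protected vertices remain protected and keep their labels and chains. Roots also keep their labels. All other vertices, including extra copies, are unprotected, and their labels rise by $\Delta$. Here $\Delta$ is the error term of Lemma 4.3(b), rounded up to a multiple of the unit.

Copied edges remain arcs, since no edge leads from an unprotected non-root vertex to a protected one. In (ii), the hub precedes or equals $p$ in its chain, so the new edge is an arc by transitivity.

In (iii), a general hub has label at most that of $b$. Its edge to the raised target is therefore an arc by Lemma 4.3(b). An edge from a root $b$, or from an extra copy to $v$, is an arc by transitivity.

Each sink in $C$ is the image of a protected vertex in $C$, whose piece is copied into $F_C$. The designated vertices in $C$ are copied as well. The parent of a protected copy is protected or is a root. Thus $F_C$ is a witness, and claims 2 and 3 hold.

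*Step 6: Weight.* A piece is copied once if its top is stable, and $O(1)$ times otherwise. Connecting a copy of a top $v$ costs at most $(1+O(\lambda))w(pv)$ if rule (i) applies or $pv$ is long. This follows from (1).

In the remaining case, $pv$ is not long and $p$ is not a root. The vertices $p$ and $c$ lie in different regions, so $v$ is unstable. Its connection costs $O(\ell)$, apart from a possible edge into an extra copy of $y$. That edge costs $O(w(by))$. It is created only if $y$ is unstable, because $p$ and $c$ are then both within cost $2\ell$ below $y$.

The pieces do not depend on the shift. The expected total weight is therefore at most
$$(1+O(\lambda))\,w(F)+O(\Lambda^{-1/2})\Big(w(F)+\ell\cdot\frac{w(F)}{\ell}\Big).$$
Some shift attains this bound, which proves claim 4. □

*Proof of Theorem 4.1.* Try every offset in Lemma 4.2, solve the groups separately, and return the lightest union. Consider one scaled group for the good offset. Let $\nu=c\gamma\rho/n$, where $c>0$ is a small constant.

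Keep a maximal $\nu$-separated subset of the group as terminals. At the end, attach each other terminal to a kept one by an edge of length at most $\nu$.

The allowed positions are all input points in the shell, including those of other groups. In the Steiner variant, add a $\nu$-net of the shell. A node $(s,e)$ accepts $s$ if $e\le\rho|s|+\gamma\rho/2$. Any solution then gives stretch at most $1+(1+\gamma)\rho$ for the whole group.

All addresses lie in an $h$-box with $h=O(1/\rho)$. By (1), after $L=O(\log(2n/(\gamma\rho)))$ halvings, a box contains at most one kept terminal. For a small constant $c'>0$, set
$$\lambda=c'\gamma/L,\qquad\Lambda=(L/c')^2,$$
and let the label unit be $\min\{\nu,\lambda\sigma\}$. Then $\Gamma$ has $\mathrm{poly}(n/(\gamma\rho))$ nodes.

Move the vertices of $T_g$ to their nearest allowed positions. Label them from the root downward, using the least admissible labels. Each label exceeds the original excess by $O(n\nu)\le\gamma\rho/4$. The weight rises by $O(n\nu)\le\varepsilon w(T_g)$, even including the final attachments, since $w(T_g)\ge1$. This is a witness for the initial task, with no chains.

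Apply Lemma 4.5 recursively for $L$ levels. Labels rise by at most $L\Delta\le\gamma\rho/4$. They therefore stay below $\sigma$, and the designated vertices remain accepting. The total weight rises by a factor of at most
$$(1+O(\lambda+\Lambda^{-1/2}))^L\le1+\varepsilon.$$

Let $K=(L/\gamma)^{O(d)}$ bound the number of tiles at every level. Every witness has at most $KL$ chains, so every task has size at most $m=O(K^2L^2)$. Each final task has at most one terminal, and the image of its witness solves it. Hence $\mathrm{val}_L\le(1+\varepsilon)^2w(T_g)$.

Lemma 3.3 gives the running time. In the spanning variant, only input points are used. Rescaling $\varepsilon$ completes the proof. □

### C.3. Proofs in Section 4.2

*Proof of Lemma 4.6.* Write $t(v)=d_T(r,v)$ for any point $v$ of $T$. Call $s$ *late* if $t(s)>(1+\rho)|s|$. Fix a late terminal and put $t=t(s)$. Its excess satisfies $t-|s|\ge\varrho t/2$.

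Parametrize the path from $s$ to $r$ by arc length as $\pi:[0,t]\to\mathbb R^d$. Let $\eta=\varepsilon/6$, and let $M$ be the least integer with $(1+\eta)^{-M}\le\varrho/8$. Put
$$y_i=t(1+\eta)^{i-M}\quad(0\le i\le M),\qquad I_i=[y_{i-1},y_i].$$

For $1\le i<M$, consider the chord across $I_i\cup I_{i+1}$. Let $v_i$ be its unit direction, chosen arbitrarily if the chord is zero. Let $g$ be the largest length saved by one of these chords. For every unit vector $v$,
$$\int_a^b|\pi'-v|^2=2\big(b-a-\langle v,\pi(b)-\pi(a)\rangle\big).\tag{2}$$
Thus $\|\pi'-v_i\|_{L^2(I_i\cup I_{i+1})}\le\sqrt{2g}$. Comparing consecutive chords on their common interval gives
$$|v_i-v_{i+1}|\sqrt{|I_{i+1}|}\le2\sqrt{2g}.$$
The interval lengths increase with $i$, so $\|\pi'-v_{M-1}\|_{L^2(I_i)}\le2M\sqrt{2g}$ for every $i$. Applying (2) on $[0,t]$,
$$\varrho t\le2(t-|s|)\le\int_0^t|\pi'-v_{M-1}|^2\le4y_0+8M^3g.$$
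Since $4y_0\le\varrho t/2$, some chord $i$ saves at least $\varrho t/(16M^3)$.

Define the *final stretch* of $s$ as $\pi([0,y_{i-1}/2])$, and call its upper end $q(s)$. The chord lies above $q(s)$. Its length is at most $3\eta y_{i-1}$, which is $\varepsilon$ times the length of the final stretch. Also $t(q(s))\ge t(s)/2$.

Repeatedly choose a remaining late terminal $s$ with the largest $t(q(s))$. Add its chord, and discard every late terminal whose final stretch contains $q(s)$. The chosen stretches are disjoint, because a later stretch meeting that of $s$ would contain $q(s)$. The chords therefore cost at most $\varepsilon w(T)$.

A terminal $s'$ discarded with $s$ can use the chord of $s$. Moreover, $t(s)\ge t(q(s))\ge t(s')/2$. With $\gamma=1/(32M^3)$, its new distance is at most
$$(1-\gamma\varrho)\,t(s')\le(1+\rho)|s'|.$$
Finally, $M=O(\varepsilon^{-1}\log(2/\varrho))$. □

*Proof of Theorem 4.7.* Take $\gamma$ from Lemma 4.6. For $\rho\le1$, apply Theorem 4.1 and note that $1+(1+\gamma)\rho\le(1+\rho)(1+\gamma\rho)$.

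For $\rho\ge\rho_0$, the number $\gamma\varrho$ is bounded below by a positive constant. Apply Theorem 5.1 with deadlines $(1+\rho)|s|$ and with a constant accuracy at most $\min\{\varepsilon,\gamma\varrho\}$.

In both cases, finish with Lemma 4.6 and rescale $\varepsilon$. □

### C.4. Proofs in Section 5

In this subsection, $\varepsilon\le1$, and hidden constants depend only on $d$.

Nodes are again pairs $(p,e)$, with $r_0=(0,0)$. There is now an arc from $(p,e)$ to $(q,e')$ whenever $e'>e$. If $e'>e+\bar w(p,q)$, it costs $\|p-q\|$. Otherwise it is an *express* arc and costs $(1+4/\varepsilon)\|p-q\|$. A node $(s,e)$ accepts $s$ if $\|s\|+e\le D(s)$.

**Lemma C.1.** *A solution of $(S,\{r_0\},\emptyset)$ can be converted in polynomial time into a network whose weight is at most the cost of the solution, and which reaches every $s$ within distance $(1+\varepsilon)D(s)$.*

*Proof.* Prune the solution to a tree, and choose an accepting node for each terminal. For a path $P$, let $x(P)$ be the total reduced length of its express arcs. If $P$ ends at the node chosen for $s$, then
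$$\bar w(P)\le D(s)-\|s\|+x(P).\tag{3}$$

Scan the non-root vertices upward. Mark $v$ if there is a downward path $P$ that starts with the arc into $v$, ends at the node of some terminal $s$, has no marked vertex below $v$, and satisfies $x(P)>\varepsilon D(s)$. Join every marked vertex directly to $r$.

The part of $P$ below $v$ has reduced length at least $\|v\|-\|s\|$. By (3), $\|v\|\le D(s)+x(P)\le2x(P)/\varepsilon$. The certifying paths are arc-disjoint. The new edges therefore cost at most $4/\varepsilon$ times the total length of the express arcs.

For a terminal $s$, let $P$ be the path to it from its nearest marked ancestor $v$, counting $s$ itself and treating the root as marked. The marking rule gives $x(P)\le\varepsilon D(s)$. By (3), its new distance is at most
$$\|v\|+w(P)=\|s\|+\bar w(P)\le(1+\varepsilon)D(s).\qquad\square$$

Suppose now that a tree $T^*$ has integer vertices in a cube of polynomial side. For each coordinate $a$, take the hyperplanes $x_a\in\xi_a+\mathbb Z$. Choose the offsets $\xi_a\in(0,1)$ so that no segment between integer points of the cube meets two hyperplanes at the same point. This excludes polynomially many values for each successive offset.

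The hyperplanes define unit cells. Build a dyadic dissection on these cells with a uniformly random integer shift. The *level* of a hyperplane is the largest $j$ for which it separates cells of side $2^j$. It is at least $j$ with probability at most $2^{-j}$.

**Lemma C.2.** *For every $M\ge2$ and some shift, there is a graph $T'$ of polynomial size, with each vertex assigned to a cell, such that:*

1. *$T'$ consists of the parts of $T^*$ cut off by the hyperplanes, together with connector edges. The two ends at each cut are joined by a path of connectors.*
2. *The connectors have total length $O(M^{-1/d})w(T^*)$. Their vertices lie at points where $T^*$ crosses hyperplanes.*
3. *For each cell, at most $2dM$ edges have exactly one end assigned to that cell or its descendants.*

*Proof.* Assign the vertices of each part of $T^*$ to its unit cell. Call the two coincident ends at a cut a *link*.

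Treat each hyperplane separately. For $j=0,1,\dots$ up to its level, consider each of its dyadic $(d-1)$-cubes of side $2^j$ that contains $k\ge M$ current links. Replace these links by one link, as follows.

Recursively subdivide the nonempty subcubes. Stop at side at most $1/k$, or at a subcube in which a current link was created. On each side of the hyperplane, create a vertex for each nonempty subcube, positioned at one of its links. Use the same position on both sides. Assign this vertex to the adjacent cell having that subcube as a face, or to the adjacent unit cell if the subcube is smaller.

Join these vertices according to the subdivision, and attach the old ends at the leaves. The two top vertices form the new link. The added length is
$$O\Big(1+\sum_{i\ge0}\min\{k,2^{(d-1)i}\}\,2^{j-i}\Big)=O(2^jk^{1-1/d}).$$
This is $O(2^jM^{-1/d})$ per link eliminated. At the end, join the ends of each surviving link by a zero-length connector. Claim 1 follows by induction.

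Fix the shifts parallel to the hyperplane. This determines what step $j$ does if it is performed, and it is performed with probability at most $2^{-j}$. The expected added length is therefore $O(M^{-1/d})$ per original link. There are $O(w(T^*))$ original links in total, which gives claim 2.

An edge counted in claim 3 is a connector belonging to a hyperplane that carries a face of the cell. After the step for that face, it contains fewer than $M$ links. Either all of these survive, or a single later step absorbs them all, through one edge leaving the cell. Each of the $2d$ faces thus contributes at most $M$ edges. □

*Proof of Theorem 5.1.* Let $R=\max_s\|s\|$. The optimum lies between $R$ and $nR$. Join the terminals with $\|s\|\le\varepsilon R/n$ directly to the root, at total cost at most $\varepsilon R$.

Scale so that $R=n^2/\varepsilon^2$. Round the other terminals, and the vertices of an optimal tree $T^*$, to integer points. This changes weights and path lengths by $O(n)$. Increase the deadlines by $O(n)$, so that the rounded tree meets them with one unit to spare. All these changes are relative errors of $O(\varepsilon)$. Merge coincident terminals, keeping the earliest deadline.

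Allow as positions the integer points of a bounding cube of side $O(nR)$, and the crossings of segments between them with the hyperplanes. There are polynomially many. A terminal's address is its position.

Take $T'$ from Lemma C.2, with a constant $M$ large enough that the connectors have length at most $\varepsilon^2w(T^*)$. Give connectors length zero, and give the other edges their directed reduced lengths. Take a shortest-path tree of $T'$ for these lengths. By claim 1, the distance of each terminal is at most its excess in $T^*$.

Round these distances upward along the tree to strictly increasing labels, so that only connectors can become express arcs. An inverse-polynomial unit makes the total rounding error at most one, and polynomially many labels suffice. This gives a solution in $\Gamma$ of cost at most $(1+5\varepsilon)w(T^*)$.

For each cell, consider the vertices assigned within it. Define a task whose sources are $r_0$ and the tails of arcs entering this vertex set. Its sinks are the non-root tails of arcs leaving the set. Its terminals are those in the cell.

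This task is split by the tasks of the $2^d$ children, together with one task, defined in the same way, for the vertices assigned to the cell itself. The latter has no terminals, and each unit cell has at most one. By claim 3, all task sizes are $O(M)$.

Lemma 3.3 therefore finds, in polynomial time, a solution of cost at most $(1+5\varepsilon)w(T^*)$. Apply Lemma C.1, undo the rounding, and rescale $\varepsilon$. □

*Proof of Corollary 5.2.* Run Theorem 5.1 with $D(s)=(1+\varepsilon)^i\|s\|$, for $i=0,1,\dots$ until $(1+\varepsilon)^i\ge\alpha_0$. Every tree of stretch at most $\alpha_0$ is matched by an output within $c=(1+\varepsilon)^2$ in both objectives.

Consider the region counted by the Pareto volume of the best $k$ trees. Its part outside $[0,\alpha_0/c]\times[0,w_0/c]$ has area at most $4\varepsilon\alpha_0w_0$. The remaining part, scaled by $c$, lies in the region of the $k$ matching outputs.

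To find the best $k$ outputs, sort the nondominated ones by stretch. Then use dynamic programming on the last selected tree and the number selected. Rescale $\varepsilon$. □

### C.5. Proofs in Section 6

*Proof of Theorem 6.1.* Fix a small rational $\eta<\min\{1,\rho/2\}$. Take an instance $(U,\mathcal S,k)$ from Theorem B.2 with $C=2/\eta$. We may assume that its sets are nonempty and cover $U$. Put
$$\lambda=\eta/k,\qquad\mu=\eta/(|U|+|\mathcal S|).$$

Join $r$ to a vertex $c$ by an edge of length $2+\rho$. Attach $q=\lceil1/\eta\rceil$ copies of the following gadget.

- A path of length $\rho-\lambda-\mu$ runs from $c$ to a vertex $v$, using edges of length at most $\eta$.
- The vertex $v$ is joined to one vertex for each set, by edges of length $\lambda$.
- Each set is joined to its elements by edges of length $\mu$.
- Each element is joined to $r$ by an edge of length $2$.

Every non-root vertex has distance at least $2$ from $r$. Elements have distance $2$, sets have distance $2+\mu$, and $c$ has distance $2+\rho$.

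Suppose there is a cover of size at most $k$. Take the edge $rc$. In each gadget, take the path and the edges from $v$ to the cover. Attach each element to a covering set, and each other set to one of its elements.

The sets outside the cover are reached at distance $2+2\rho+\mu\le(1+\rho)(2+\mu)$. All other vertices are reached within $2+2\rho$. This tree is $(1+\rho)$-shallow and weighs at most $2+\rho+q(\rho+2\eta)$.

Suppose instead that every cover has at least $Ck$ sets. Consider any $(1+\rho)$-shallow spanning tree. In each gadget, it omits at most one edge of the path, so it pays at least $\rho-3\eta$ there. If it uses an edge from $r$ to an element, it pays a further $2$.

If it uses no such edge, every element is reached through $c$. Its distance bound $2+2\rho$ forces the route through $v$ and a single set. The sets adjacent to $v$ then form a cover, and their edges cost at least $Ck\lambda=2$.

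In this case, the total weight is at least $q(2+\rho-3\eta)$. The ratio of the two bounds tends to $1+2/\rho$ as $\eta\to0$. □

*Proof of Theorem 6.2.* (Algorithm.) Write $\alpha=1+\rho$, $\mathrm{OPT}=\mathrm{OPT}_\rho$ and $\phi(v)=\operatorname{dist}(r,v)$. Let $T_0$ be a 2-approximate minimum Steiner tree, and let $\eta=\delta/3$.

Follow an Euler tour of $T_0$ from $r$. Make the first terminal a *representative*. Make a later terminal a representative if its tour distance from the previous representative $b$ exceeds $\eta\phi(b)$. The tour returns to $r$, so
$$\sum_b\phi(b)\le2w(T_0)/\eta\le4\,\mathrm{OPT}/\eta.$$

If a network is $\alpha$-shallow for the representatives, adding $T_0$ gives stretch at most $\alpha\frac{1+\eta}{1-\eta}\le\alpha(1+\delta)$ for all terminals.

When $\alpha\ge3$, use $\eta=1/2$ instead, and connect each representative by a shortest path. This gives stretch $3$ and weight at most $10\,\mathrm{OPT}$. So assume $\alpha<3$.

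Let $k=\lceil36\delta^{-1}\ln(12/\delta)\rceil$. Make an optimal tree binary using zero-length edges. Cut it from the leaves upward into edge-disjoint subtrees, each assigned between $k$ and $2k$ representatives. One subtree containing the root may have fewer.

Join the top of each other subtree to $r$ by a shortest path. This path has length at most $3\phi(b)$ for every representative $b$ of the subtree. We obtain $\alpha$-shallow networks, each serving at most $2k$ representatives, of total weight at most
$$\mathrm{OPT}+\frac3k\sum_b\phi(b)\le W^*:=\Big(1+\frac1{\ln(12/\delta)}\Big)\mathrm{OPT}.$$

For each set of at most $2k$ representatives, compute a cheapest $\alpha$-shallow network by enumerating branch vertices and topologies. Greedily buy the network with the least cost per unit of newly served $\phi$-weight.

If weight $W$ remains unserved, this ratio is at most $W^*/W$ by averaging. It is also at most $1$, by taking a single shortest path. The greedy cost is therefore at most
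$$\int_0^{12W^*/\delta}\min\{1,W^*/W\}\,dW=W^*\big(1+\ln(12/\delta)\big).$$
Adding $T_0$ gives the claimed bound.

(Hardness.) Take a set cover instance with universe $U$ and sets of size at most $k=\lfloor1/(\delta\ln\frac1\delta)\rfloor$. Let its optimum be $\tau$. Join $r$ to each set by an edge of length $1$, and each set to its elements by edges of length $\delta$. The elements are the terminals. Then
$$\mathrm{OPT}_0=\tau+\delta|U|\le(1+\delta k)\tau.$$

Since $1+3\delta>(1+\delta)^2$, a $(1+\delta)$-shallow tree reaches every element in two edges. It therefore yields a cover whose size is at most its weight. A weight ratio $\beta$ thus approximates set cover within $\beta(1+1/\ln\frac1\delta)$. Theorem B.3 completes the proof. □
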